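# Regularity radius: The cost of the orthant search on random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Jansson–Rohn regularity test and the Hartman–Hladík method for the regularity radius walk through the orthants met by the solution set of an interval linear system. They are called not a priori exponential because the walk may be short. We determine its length on random input. Let $A$ be an $n\times n$ matrix with i.i.d. centered subgaussian entries of variance one, and let the radius matrix have entries in $[0,1]$ and row sums at least a fixed fraction of $n$. With probability tending to one, the logarithm of the number of orthants visited by the Hartman–Hladík method lies within constant factors of $n^{3/4}\sigma_{\min}(A)^{1/2}$, which is of order $\sqrt n$. On such input the method is therefore subexponential, but not polynomial. For the all-ones radius matrix, we show that no choice of the right-hand side lowers the order $\sqrt n$ of the exponent. When $A$ is replaced by the orthogonal factor of its QR decomposition, the method visits exponentially many orthants.

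**AMS** 65G40, 60B20, 68Q25.

## 1 Introduction

When the entries of a matrix are uncertain, it is important to know how much uncertainty its nonsingularity can tolerate. An interval matrix is *regular* if all its members are nonsingular. For $A\in\mathbb R^{n\times n}$ and a nonnegative $\Delta\in\mathbb R^{n\times n}$, the *regularity radius* is
$$\mathrm r(A,\Delta)=\min\{\delta\ge0 \mid [A-\delta\Delta,A+\delta\Delta]\text{ is not regular}\}.$$
We write $\mathrm r(A)=\mathrm r(A,ee^T)$, where $e$ is the vector of ones. Poljak and Rohn [14] have shown that $\mathrm r(A)=1/\|A^{-1}\|_{\infty,1}$, where $\|M\|_{\infty,1}=\max_{\|w\|_\infty\le1}\|Mw\|_1$, and that this number is NP-hard to compute.

One response to this hardness is to design methods whose cost depends on the instance. By the Oettli–Prager theorem [13], the solutions of the interval system $[A-\delta\Delta,A+\delta\Delta]x=b$ form the set
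$$\Sigma(\delta,b)=\{x \mid |Ax-b|\le\delta\Delta|x|\}.\tag{1}$$
Let $N(\delta,b)$ be the number of closed orthants that it meets. Jansson [7] has proved that if the interval matrix is not regular, then every connected component of this set is unbounded. Jansson and Rohn [8] turned this into a regularity test, which on a regular input processes $N(\delta,b)$ orthants. Hartman and Hladík [6] extended the test to a method computing $\mathrm r(A,\Delta)$, using $b=Ae$. Both algorithms spend polynomial time per orthant. A different not a priori exponential method is due to Kolev [10].

The term "not a priori exponential" leaves open how many orthants are visited on a typical input. To our knowledge, the evidence so far is experimental. Hartman and Hladík tested random matrices with independent centered entries and random orthogonal matrices for $n\le15$, and found the two classes to behave alike. The closest theoretical results we know concern other settings. Erokhin et al. [5] give conditions under which the solution set of an overdetermined interval system lies in a single orthant, and Donoho and Tanner [3] count faces of randomly projected orthants.

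We answer the question for both classes. Fix a subgaussian random variable $\xi$ with mean zero and variance one. A *zero centered random matrix* has independent copies of $\xi$ as its entries. For a fixed $\alpha\in(0,1]$, call $\Delta$ *$\alpha$-dense* if
$$0\le\Delta\le ee^T,\qquad \Delta e\ge\alpha ne.$$
Up to scaling, this covers the data of [6], where $\xi$ is uniform and the entries of $\Delta$ are uniform on $[0,1]$. "With high probability" means with probability tending to one as $n\to\infty$. For a zero centered random matrix $A$ we prove the following.

1. With high probability, for all $\alpha$-dense $\Delta$, the logarithm of the number of orthants visited by the method of [6] is within constant factors of $n^{3/4}\sigma_{\min}(A)^{1/2}$. This quantity is of order $\sqrt n$ (Theorem 4.3).
2. For $\Delta=ee^T$ and large $n$, with probability at least $1-\varepsilon$ every right-hand side $b\ne0$ leads to at least $\exp(c_\varepsilon\sqrt n)$ orthants. This includes right-hand sides chosen with full knowledge of $A$ (Theorem 5.2).
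3. For the orthogonal factor $Q$ of $A$, with $b=Qe$ and $\alpha$-dense $\Delta$, the method visits at least $\exp(cn)$ orthants with high probability (Theorem 6.1).

### 1.1 Structure of the paper

Section 2 reduces the cost of the search to the numbers $N(\delta,b)$. Section 3 collects properties of random matrices. Its main point is that the coordinates of $A^{-1}p$ look like a Gaussian sample, simultaneously for all bounded $p$. Section 4 proves the matching bounds for $b=Ae$. Arbitrary right-hand sides are treated in Section 5 and orthogonal matrices in Section 6.

## 2 The orthant search

Let $A$ be nonsingular, with singular values $\sigma_1\ge\dots\ge\sigma_n$. Throughout, $M=A^{-1}$ and $\sigma=\sigma_n$. Functions and products of vectors are taken entrywise, and $\langle x\rangle$ is the arithmetic mean of the coordinates of $x$.

If $0\le\Delta\le ee^T$, then for all vectors $x,d$,
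$$\mathrm r(A,\Delta)\ge \mathrm r(A)\ge\sigma/n,\qquad \Delta|x+d|\ge\Delta|x|-\|d\|_1e.\tag{2}$$
The set $P[-1,1]^n$ has support function $y\mapsto\|P^Ty\|_1$. Hence
$$\|P^Ty\|_1\ge a\|y\|_2\ \text{ for all }y\quad\Longrightarrow\quad P[-1,1]^n\supseteq\{z \mid \|z\|_2\le a\}.\tag{3}$$

For an orthant $s\in\{\pm1\}^n$, let $\delta_s$ be the infimum of those $\delta$ for which $\Sigma(\delta,b)$ meets it. Let $\omega_s$ be the least $\delta$ for which it contains some $x\neq0$ with $|Ax|\le\delta\Delta|x|$. Thus $\min_s\omega_s=\mathrm r(A,\Delta)$.

The method of [6] maintains a set $V$ of visited orthants, starting from one that contains $Mb$. It stops if $\min_{s\in V}\omega_s\le\delta_{s'}$ for every unvisited neighbor $s'$ of $V$. Otherwise it visits the unvisited neighbor with the least $\delta_{s'}$. The description in [6] is brief. We read it as keeping the neighbors of all visited orthants as candidates, which is what justifies the stopping rule. Our bounds on $N(\delta,b)$ do not depend on this reading.

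**Lemma 2.1.** *If $0\le\delta'<\mathrm r(A,\Delta)<\delta''$, then the final set $V$ satisfies $N(\delta',b)\le|V|\le N(\delta'',b)$.*

*Proof.* Put $r=\mathrm r(A,\Delta)$. The orthants containing a given point form a subcube of $\{\pm1\}^n$. Hence the orthants met by a connected set form a connected subgraph of the cube.

The set $\Sigma(\delta',b)$ is a continuous image of a regular interval matrix, so it is connected. If it met an orthant outside $V$, it would meet an unvisited neighbor $s'$ of $V$. Then $\delta_{s'}<r\le\min_{s\in V}\omega_s$, and the method would not have stopped.

Now suppose that at some moment all unvisited neighbors have $\delta_{s'}>r$. Then the component of $\Sigma(r,b)$ through $Mb$ is covered by the visited orthants. By Jansson's theorem it is unbounded. So the part of $\Sigma(r,b)$ in some $s\in V$ is an unbounded polyhedron, and its recession cone gives $\omega_s\le r$. The method then stops. Consequently every visited orthant has $\delta_s\le r$ and meets $\Sigma(\delta'',b)$. ∎

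Our lower bounds exhibit a point with $m$ zero coordinates that satisfies (1) strictly. The solution set then meets the interiors of $2^m$ orthants, so these bounds are not caused by degenerate contacts.

## 3 Properties of zero centered random matrices

From now on $A$ is a zero centered random matrix with columns $X_1,\dots,X_n$. Unless stated otherwise, positive constants $c,C,c_0,\dots$ depend only on $\xi$. We write $O_P(1)$ for a quantity bounded in probability.

### 3.1 Known estimates

We use the following results.

**(F1)** If an $n\times m$ matrix $B$, $m\le n$, has independent entries with mean zero, variance one and fourth moments at most $R$, then for $t>0$,
$$\mathbb P\big(\sigma_{\min}(B)\le t(\sqrt{n+1}-\sqrt m)\big)\le(Ct)^{n-m+1}+\exp(-cn),$$
with $c,C$ depending on $R$. This is [2, Theorem 2], which extends [15, Theorem 1.1].

**(F2)** Let $H$ be spanned by $n-j$ given columns of $A$, where $0<j<cn$. Let $Y$ be independent of them and have i.i.d. centered subgaussian coordinates of variance one. Then
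$$\mathbb P(\operatorname{dist}(Y,H)<t\sqrt j)\le(Ct)^j+\exp(-cn).$$
The constants depend only on the subgaussian moments [15, Theorem 4.1].

**(F3)** Fix at least $n/2$ columns of $A$. With probability at least $1-\exp(-cn)$, every $v$ orthogonal to them satisfies $\|v\|_1\ge c_0\sqrt n\|v\|_2$ [15, Lemmas 2.5 and 2.6]. With the same probability, $\|A\|_2\le C\sqrt n$ [15, Proposition 2.3].

**(F4)** The unit normal $v$ to $n-1$ given columns of $A$ satisfies $\|v\|_\infty\to0$ in probability [12, Theorem 1.4].

**(F5)** For $t\ge0$ we have $\mathbb P(\sqrt n\sigma_n>t)\to\exp(-t-t^2/2)$. Moreover, $\sqrt n\sigma_{n-1}=O_P(1)$. These are the Gaussian results of [4, 17], transferred to general $\xi$ by [18, Theorems 1.3 and 6.2].

**(F6)** If $X$ consists of independent copies of $\xi$ and a fixed matrix $P$ has $m$ orthonormal rows, then $\mathbb P(\|PX\|_2>2\sqrt m)\le2\exp(-cm)$ [16, Theorem 2.1].

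In particular, $A$ is nonsingular with high probability, and we work on this event.

For an index set $S$ of size $k$, let $P_S$ be a $k\times n$ matrix whose rows are orthonormal and orthogonal to all $X_j$ with $j\notin S$. We choose it as a function of these columns only. Put $B_S=P_SA_{*S}\in\mathbb R^{k\times k}$. Expanding $P_S=P_SAM$ gives
$$P_S=B_SM_{S*}.\tag{4}$$
In particular, $B_S$ is nonsingular.

### 3.2 Gaussian profile of the inverse

For a vector $x$, a matrix $B$ and $L>0$, define
$$D(x)=\big|\langle\exp(\mathrm ix)\rangle-\exp(-\langle x^2\rangle/2)\big|,\qquad D_L(B)=\max_{\|p\|_2\le L}D(Bp).$$
The proof of the next lemma uses the sampling method of Tao and Vu [18], including identity (4) and their comparison of the row norms of $M$. Nguyen and Vu [12] used that method to show that a single normal vector has asymptotically Gaussian coordinates. We need a statement that is uniform in $p$.

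**Lemma 3.1.** *For every fixed $L$, we have $D_L(M)\to0$ in probability.*

*Proof. Step 1: row norms.* Let $R_i$ be the rows of $M$ and let $\mu=\frac1n\sum_i\|R_i\|_2^4$. We show that $\mu=O_P(1)$.

The number $1/\|R_l\|_2$ is the distance of $X_l$ from the span of the other columns. So (F2) gives $\|R_l\|_2=O_P(1)$ for $l\le4$.

For $i>4$, project $X_i$ onto the orthogonal complement of the columns $X_j$, $j\notin\{1,2,3,4,i\}$. Write the projection as $h_iv_i$ with $h_i\ge0$ and $\|v_i\|_2=1$. From
$$v_i^T=v_i^TAM=h_iR_i+\sum_{l\le4}(v_i^TX_l)R_l$$
we obtain
$$\|R_i\|_2\le W_i\max(1,\|R_1\|_2,\dots,\|R_4\|_2),\qquad W_i=\frac{1+\sum_{l\le4}|v_i^TX_l|}{h_i}.$$
By (F2), $\mathbb P(h_i<t)\le(Ct)^5+\exp(-cn)$. Hence with high probability all $h_i$ are at least $1/n$, and $\mathbb E[h_i^{-4};\,h_i\ge1/n]\le C$. The pair $(h_i,v_i)$ is independent of $X_1,\dots,X_4$, so also $\mathbb E[W_i^4;\,h_i\ge1/n]\le C$. Markov's inequality gives $\mu=O_P(1)$.

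*Step 2: Gaussian matrices.* Let $G_k$ be a $k\times k$ standard Gaussian matrix. We show that $D_L(G_k^{-1})\to0$ in probability as $k\to\infty$. By Step 1, $\kappa=\|G_k^{-1}\|_F/\sqrt k$ is $O_P(1)$.

By rotational invariance, the matrix $O$ of left singular vectors of $G_k^{-1}$, ordered by decreasing singular values, can be taken Haar distributed. For $\|p\|_2\le L$ write $G_k^{-1}p=\sqrt k\,Oy$. Then $\|y\|_2\le L\kappa$, and the coordinates of $y$ after the $m$th have norm at most $L\kappa/\sqrt m$. Setting these coordinates to zero changes $D(\sqrt kOy)$ by at most $L\kappa/\sqrt m+L^2\kappa^2/(2m)$.

For fixed $m$, the first $m$ columns of $\sqrt kO$ are distributed as $\Gamma(\Gamma^T\Gamma/k)^{-1/2}$, where $\Gamma$ is a $k\times m$ standard Gaussian matrix. By the law of large numbers, the empirical distribution of their rows converges in probability to the standard Gaussian law on $\mathbb R^m$. The characteristic functions therefore converge uniformly on bounded sets. Letting $k\to\infty$ and then $m\to\infty$ proves the claim.

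*Step 3: a fixed number of rows.* Let $S=\{1,\dots,k\}$ with $k$ fixed. The matrix $P_S$ maps the unit ball onto the unit ball, so (4) gives $D_L(M_{S*})=D_L(B_S^{-1})$.

Each $R_l$, $l\in S$, has norm $O_P(1)$ and is normal to $n-1$ columns of $A$. By (F4), the largest absolute entry of $M_{S*}$ tends to zero in probability. Since $\mathbb E\|B_S\|_F^2=k^2$, identity (4) shows the same for the largest column norm of $P_S$.

Given $P_S$, the columns $P_SX_l$ of $B_S$ are independent and have covariance $I_k$. By Lindeberg's theorem, $B_S$ converges in distribution to $G_k$. The map $B\mapsto D_L(B^{-1})$ is continuous on nonsingular matrices, so $D_L(M_{S*})$ converges in distribution to $D_L(G_k^{-1})$.

*Step 4: sampling.* Let $x=Mp$ attain $D_L(M)$, and let $S$ be a uniformly random $k$-set independent of $A$. Since $|x_i|\le L\|R_i\|_2$, the variance bound for sample means gives
$$\mathbb E\big[\,|D(x)-D(x_S)|\ \big|\ A\big]\le(1+L^2\sqrt\mu)/\sqrt k.$$
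Also $D(x_S)\le D_L(M_{S*})$. The rows of $M$ are exchangeable, so Step 3 applies to this random $S$. For all $t,T>0$ we obtain
$$\limsup_n\mathbb P(D_L(M)>2t)\le\mathbb P(D_L(G_k^{-1})\ge t)+\frac{1+L^2\sqrt T}{t\sqrt k}+\limsup_n\mathbb P(\mu>T).$$
Let $k\to\infty$ and then $T\to\infty$. ∎

### 3.3 Typical matrices

Fix $\varepsilon>0$. There are a constant $K=K(\varepsilon)$ and events $\Omega_n$, with $\mathbb P(\Omega_n)\ge1-\varepsilon$ for large $n$, on which the following hold.

**(T1)** $1/K\le\sqrt n\sigma_n\le\sqrt n\sigma_{n-1}\le K$.

**(T2)** For each $L$, both $D_L(M)$ and $D_L(M^T)$ tend to zero uniformly on $\Omega_n$.

**(T3)** For all $S$ with $n^{1/3}\le|S|\le n^{2/3}$, we have $\|B_S\|_F\le2|S|$ and $\|P_S^Ty\|_1\ge c_0\sqrt n\|y\|_2$ for all $y$.

Indeed, (T1) follows from (F5). Property (T2) follows from Lemma 3.1, applied to $A$ and $A^T$, by a diagonal argument. For a given $S$ of size $k$, property (T3) fails with probability at most $2\exp(-ck^2)+\exp(-cn)$, by (F6) for $I_k\otimes P_S$ and by (F3). There are at most $n^k$ such sets, so a union bound suffices.

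The $o(\cdot)$ terms below are uniform on $\Omega_n$. Take any sequence of matrices $A\in\Omega_n$ and vectors $p$ of bounded norm. By (T1), $\langle(Mp)^2\rangle$ is bounded. Pass to a subsequence on which it tends to some $\tau^2$. Applying (T2) to the multiples of $p$ shows that the empirical distribution of the coordinates of $Mp$ tends to $\mathcal N(0,\tau^2)$. The first absolute moments converge as well, since the second moments are bounded. Hence
$$\|Mp\|_1=\sqrt{2n/\pi}\,\|Mp\|_2+o(n)\qquad\text{uniformly for }\|p\|_2\le1.\tag{5}$$
The same holds for $M^T$.

**Proposition 3.2.** *On $\Omega_n$, the Euclidean Hausdorff distance between $M[-1,1]^n$ and the ellipsoid $\{\sqrt{2n/\pi}\,Mp \mid \|p\|_2\le1\}$ is $o(n)$. Moreover,*
$$\mathrm r(A)=(\pi/2+o(1))\,\sigma/n.$$

*Proof.* The two support functions are $\|M^Ty\|_1$ and $\sqrt{2n/\pi}\|M^Ty\|_2$. By (5) they differ by $o(n)$ on the unit sphere, which is the first claim. Using it and (5) again,
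$$\|M\|_{\infty,1}=\sqrt{2n/\pi}\max_{\|p\|_2\le1}\|Mp\|_1+o(n^{3/2})=\frac{2n}{\pi\sigma}+o(n^{3/2}).$$
By (T1), the main term is of order $n^{3/2}$. ∎

**Lemma 3.3.** *On $\Omega_n$, for large $n$, there is a vector $g$ with $\|Ag\|_\infty\le\sigma$ and $\|g\|_1\le n$ whose empirical distribution function is uniformly within $o(1)$ of that of $\mathcal N(0,\tau^2)$, for some $\tau\in[1/2,1]$. Furthermore, every $\alpha$-dense $\Delta$ satisfies*
$$\mathrm r(A,\Delta)\le\frac{8\sigma}{\alpha^2n}.\tag{6}$$

*Proof.* Let $u,v$ be the unit left and right singular vectors of $A$ for $\sigma$, so that $M^Tv=u/\sigma$. By (5) and (T1), $\|u\|_1=(\sqrt{2/\pi}+o(1))\sqrt n$. Put $g=Mp$ with $p=\sigma\operatorname{sgn}(u)$. Then $\|Ag\|_\infty\le\sigma$, $\|p\|_2\le K$, and
$$\sqrt n\ge\|g\|_2\ge v^Tg=\|u\|_1\ge\sqrt n/2.$$
The first claim now follows from the discussion preceding (5).

The density of $\mathcal N(0,\tau^2)$ is below $0.8$. So for large $n$ at most $\alpha n/2$ coordinates satisfy $|g_i|<\alpha/4$. Hence $\Delta|g|\ge(\alpha^2n/8)e$, and $g\neq0$ solves $|Ag|\le\delta\Delta|g|$ with $\delta=8\sigma/(\alpha^2n)$. ∎

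## 4 Bounding the number of orthants

### 4.1 Upper bound

We enclose the solution set in a quadratic cone. Each orthant met by the cone is then charged to an eigenvector lying in one of its faces.

**Proposition 4.1.** *There is a constant $C$ such that, for each fixed $L>0$, with high probability the cone*
$$\mathcal C_L=\{x\ne0 \mid \operatorname{dist}(Ax,\mathbb R Ae)\le Ln^{-1/2}\|x\|_2\}$$
*meets at most $\exp(C\sqrt{Ln})$ orthants.*

*Proof.* Call an index set $S$ *attained* if some $x\in\mathcal C_L$ has $x_S=0$. Subsets of attained sets are attained. We first show that the number of orthants met by $\mathcal C_L$ is at most
$$\sum_{S\text{ attained}}2^{|S|+1}.\tag{7}$$

Consider an orthant meeting $\mathcal C_L$. Minimize the quadratic form $q(x)=\operatorname{dist}(Ax,\mathbb RAe)^2$ over its unit vectors, and choose a minimizer $x$ with minimal support $T$. Then $x\in\mathcal C_L$, so the complement $S$ of $T$ is attained.

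The vector $x$ is a local minimizer of $q$ on the unit sphere of $\mathbb R^T$. It is therefore an eigenvector for the least eigenvalue of $q$ restricted to $\mathbb R^T$. This eigenvalue is simple. Otherwise we could move from $x$ along an independent eigenvector until the first coordinate vanishes, and normalize to obtain a minimizer with smaller support. Thus $S$ determines $x$ up to sign. Since $x$ lies in $2^{|S|}$ orthants, (7) follows.

Next we estimate the probability that a given set $S$ of size $j$ is attained, where $1\le j\le m:=\lfloor n^{2/3}\rfloor$. Let $T$ be its complement and put $Y=j^{-1/2}\sum_{i\in S}X_i$. This vector is independent of $A_{*T}$. Its coordinates are i.i.d., centered, of variance one, and subgaussian uniformly in $j$.

Suppose $x\in\mathcal C_L$ and $x_S=0$. For a suitable $\lambda$, the vector $d=x-\lambda e$ satisfies
$$\|A_{*T}d_T-\lambda\sqrt j\,Y\|_2=\|Ad\|_2\le Ln^{-1/2}(\|d\|_2+|\lambda|\sqrt n).$$
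The vector $(d_T,-\lambda\sqrt j)$ has norm $\|d\|_2$. There are two cases.

- If $\|d\|_2\ge|\lambda|\sqrt n$, then $d\ne0$, and the $n\times(n-j+1)$ matrix $(A_{*T}\ Y)$ has a singular value at most $2L/\sqrt n$.
- Otherwise $\lambda\ne0$, and the distance of $Y$ from the range of $A_{*T}$ is less than $2L/\sqrt j$.

Since $\sqrt{n+1}-\sqrt{n-j+1}\ge j/(3\sqrt n)$, facts (F1) and (F2) give
$$\mathbb P(S\text{ is attained})\le(C_1L/j)^j+2\exp(-cn).$$

The expected number of attained sets of size $m$ is at most $(3C_1Ln/m^2)^m+o(1)=o(1)$. So with high probability all attained sets have size less than $m$. Their expected contribution to (7) is at most
$$2\sum_{j\ge0}\frac{(2C_1Ln)^j}{(j!)^2}+o(1)\le2\exp\big(2\sqrt{2C_1Ln}\big)+o(1).$$
Markov's inequality gives the claim with $C=3\sqrt{2C_1}$. ∎

### 4.2 Lower bound

Suppose a fixed fraction of the coordinates change sign along a segment inside the solution set. At some point of the segment, $k$ coordinates are then of size $O(k/n)$. We show that a quarter of them can be cancelled by changing the residual by $O(k^2n^{-3/2})$. The available slack is of order $\sigma$, which permits $k$ of order $n^{3/4}\sigma^{1/2}$.

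Relating orthants to coordinate subspaces is familiar from Lawrence's work on convex sets [11]. The vertex argument below is the standard one from discrepancy theory [1].

**Lemma 4.2.** *Fix $\eta\in(0,1)$. Let $n$ be large in terms of $\eta$ and $K$, and let $A\in\Omega_n$, $0\le\Delta\le ee^T$ and $0\le\delta\le \mathrm r(A)$. Suppose that $x^0,x^1$ and $b$ satisfy:*

1. *$|Az-b|+\eta\sigma e\le\delta\Delta|z|$ for every $z$ on the segment from $x^0$ to $x^1$;*
2. *$\|x^1-x^0\|_1\le n/\eta$;*
3. *$x^0_ix^1_i\le0$ for at least $\eta n$ indices $i$.*

*Then $N(\delta,b)\ge2^{k/4}$, where $k=\lfloor\frac17\eta^2\sqrt{c_0}\,n^{3/4}\sigma^{1/2}\rfloor$.*

*Proof.* By (T1), $k$ is of order $\sqrt n$, so (T3) applies to sets of size $k$.

By assumptions 2 and 3, at least $\eta n/2$ indices satisfy both $x_i^0x_i^1\le0$ and $|x^1_i-x^0_i|\le2/\eta^2$. For each of them, the $i$th coordinate of $x^0+t(x^1-x^0)$ vanishes at some $t_i\in[0,1]$. Divide $[0,1]$ into $\lfloor\eta n/(2k)\rfloor\ge\eta n/(4k)$ equal intervals. One of them contains $t_i$ for at least $k$ indices. Hence there are a point $z$ of the segment and a set $S$ of size $k$ with
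$$|z_i|\le\frac{8k}{\eta^3n},\qquad i\in S.$$

Let $E\subseteq\mathbb R^S$ be spanned by the right singular vectors of $B_S$ with singular values at most $\sqrt{8k}$. Since $\|B_S\|_F^2\le4k^2$, we have $\dim E\ge k/2$. Take a vertex $f$ of the symmetric polytope
$$\{f\in E \mid |f_i|\le|z_i|\text{ for all }i\in S\}.$$
At least $\dim E$ indices satisfy $|f_i|=|z_i|$. Replacing $f$ by $-f$ if necessary, we get $f_i=-z_i$ for at least $k/4$ indices. Moreover,
$$\|B_Sf\|_2\le\sqrt{8k}\,\|f\|_2\le\frac{24k^2}{\eta^3n}.$$

By (T3) and (3), there is a vector $w$ with $P_Sw=B_Sf$ and
$$\|w\|_\infty\le\frac{24k^2}{c_0\eta^3n^{3/2}}\le\frac{24}{49}\eta\sigma.$$
By (4), $(Mw)_S=f$. Thus $z'=z+Mw$ has at least $k/4$ zero coordinates.

Since $\delta\le \mathrm r(A)$, we have $\delta\|Mw\|_1\le\|w\|_\infty$. Assumption 1 and (2) now give
$$|Az'-b|\le\delta\Delta|z|+(\|w\|_\infty-\eta\sigma)e\le\delta\Delta|z'|+(2\|w\|_\infty-\eta\sigma)e<\delta\Delta|z'|.$$
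So $z'$ is an interior point of $\Sigma(\delta,b)$. ∎

### 4.3 The cost of the method

**Theorem 4.3.** *Let $\alpha,\theta\in(0,1]$. There are $c,C>0$, depending only on $\alpha,\theta,\xi$, such that a zero centered random matrix $A$ has the following property with high probability. For every $\alpha$-dense $\Delta$ and every $\delta$ with $\theta\,\mathrm r(A,\Delta)\le\delta\le \mathrm r(A,\Delta)/\theta$,*
$$c\,n^{3/4}\sigma_{\min}(A)^{1/2}\le\ln N(\delta,Ae)\le C\,n^{3/4}\sigma_{\min}(A)^{1/2}.$$
*The same bounds, with the constants for $\theta=1/2$, hold for the logarithm of the number of orthants visited by the search with $b=Ae$.*

*Proof.* We work on $\Omega_n$ and obtain constants that do not depend on $\varepsilon$. Since $\varepsilon$ is arbitrary, this suffices.

*Lower bound.* Put $\gamma=\theta\alpha/4$ and $\delta_0=\theta\sigma/n$. By (2), $\delta_0\le\delta$ and $\delta_0\le \mathrm r(A)$. Take $x^0=e$ and $x^1=e+\gamma g$, with $g$ from Lemma 3.3. Every $z$ on this segment satisfies
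$$|Az-Ae|\le\gamma\sigma e,\qquad\delta_0\Delta|z|\ge\theta\sigma(\alpha-\gamma)e\ge3\gamma\sigma e.$$
The fraction of indices with $x_i^1\le0$ is at least $\Phi(-2/\gamma)-o(1)$, where $\Phi$ is the standard normal distribution function. Lemma 4.2 therefore applies to $\delta_0$ with $\eta=\min(\gamma,\Phi(-2/\gamma)/2)$. Since $N(\delta,Ae)\ge N(\delta_0,Ae)$, the lower bound follows.

*Upper bound.* By (6), every $x\in\Sigma(\delta,Ae)$ is nonzero and satisfies
$$\|Ax-Ae\|_2\le n\delta\|x\|_2\le\Lambda n^{-1/2}\|x\|_2,\qquad\Lambda=\frac{8\sqrt n\,\sigma}{\theta\alpha^2}.$$
Let $L$ be the integer power of two in $[\Lambda,2\Lambda)$. Then $\Sigma(\delta,Ae)\subseteq\mathcal C_L$. By (T1), $L$ belongs to a finite set independent of $n$. With high probability Proposition 4.1 holds for all members of this set, and it gives $\ln N(\delta,Ae)\le C\sqrt{2\Lambda n}$.

The last assertion follows from Lemma 2.1. ∎

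We have $n^{3/4}\sigma^{1/2}=\sqrt n\,(\sqrt n\sigma)^{1/2}$, and by (F5) the second factor has a limiting distribution on $(0,\infty)$. So the search visits $\exp(\Theta(\sqrt n))$ orthants, with a random constant in the exponent. Up to fixed factors, this constant grows with the distance of $A$ from singularity.

**Question 4.4.** For $\Delta=ee^T$, does $\ln N(\mathrm r(A),Ae)/(n^{3/4}\sigma^{1/2})$ converge in probability to a constant?

## 5 Arbitrary right-hand sides

The search can be run with any $b\ne0$, and one may hope to shorten it by placing $Mb$ far from the coordinate hyperplanes. In this section $\Delta=ee^T$.

At small radii this idea works. Let $Mb=x^0=|M|e$. Every solution satisfies $|x-x^0|\le\delta\|x\|_1x^0$. If $\delta\|x^0\|_1<1/2$, this yields $\delta\|x\|_1<1$ and hence $x>0$. By Step 1 of Lemma 3.1 and Proposition 3.2, $\mathrm r(A)\|x^0\|_1\le n\,\mathrm r(A)\|M\|_F=O_P(1)$. So with probability at least $1-\varepsilon$, a single orthant suffices up to a constant fraction of $\mathrm r(A)$.

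We show that every choice of $b$ fails before the full radius is reached. The obstruction is the following fact about two Gaussian variables.

**Lemma 5.1.** *Let $Z_1,Z_2$ be independent standard normal variables, let $\rho\in(0,1]$, and put*
$$F_\varphi=\sqrt{\pi/2}\,(Z_1\cos\varphi+\rho Z_2\sin\varphi).$$
*There are no random variables $\zeta\in\{\pm1\}$ and $U\ge0$ on the same probability space such that $\mathbb EU\le1$ and, for every $\varphi$,*
$$(1-a_\varphi)U+\zeta F_\varphi\ge0\quad\text{almost surely},\qquad\text{where }a_\varphi=\mathbb E[\zeta F_\varphi].\tag{8}$$

*Proof.* Suppose they exist. We have $|a_\varphi|\le\mathbb E|F_\varphi|=(\cos^2\varphi+\rho^2\sin^2\varphi)^{1/2}\le1$. Applying (8) to $\varphi$ and $\varphi+\pi$ gives
$$(1-a_\varphi)U\ge(\zeta F_\varphi)^-,\qquad(1+a_\varphi)U\ge(\zeta F_\varphi)^+.\tag{9}$$
In particular, $|F_\varphi|\le2U$.

Suppose first that $|a_0|<1$. By (9),
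$$U\ge\frac{(\zeta F_0)^-}{1-a_0}+\frac{(\zeta F_0)^+}{1+a_0}.$$
Since $\mathbb E(\zeta F_0)^\pm=(1\pm a_0)/2$, the right-hand side has mean one. So equality holds almost surely. Then $|F_{\pi/2}|\le2U\le2|F_0|/(1-|a_0|)$ almost surely. This is impossible, because $Z_2/Z_1$ is unbounded.

Now suppose that $|a_0|=1$. Replacing $\zeta$ by $-\zeta$ preserves the hypothesis, so we may assume $a_0=1$. Then $\zeta=\operatorname{sgn}Z_1$ almost surely, and $a_\varphi=\cos\varphi$. Integrating the first inequality of (9) over the event $\zeta F_\varphi<0$ gives
$$\mathbb E[U;\,\zeta F_\varphi<0]\ge\frac{(\cos^2\varphi+\rho^2\sin^2\varphi)^{1/2}-\cos\varphi}{2(1-\cos\varphi)}.$$
As $\varphi\to0$, the right-hand side tends to $\rho^2/2$. The left-hand side tends to zero by dominated convergence, since $\zeta F_\varphi\to|F_0|>0$ almost surely. This is a contradiction. ∎

**Theorem 5.2.** *Let $A$ be a zero centered random matrix and $\Delta=ee^T$. For every $\varepsilon>0$ there are $\theta\in(0,1)$ and $c>0$, depending only on $\varepsilon$ and $\xi$, such that for large $n$, with probability at least $1-\varepsilon$,*
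$$N(\theta\,\mathrm r(A),b)\ge\exp(c\sqrt n)\qquad\text{for all }b\ne0.$$
*On this event the orthant search visits at least $\exp(c\sqrt n)$ orthants, whichever nonzero right-hand side it uses.*

*Proof.* We work on $\Omega_n$ and write $r=\mathrm r(A)$. Scaling $b$ does not change $N$, so we may assume that $x^0=Mb$ has $\langle|x^0|\rangle=1$. Let $s\in\{\pm1\}^n$ be the sign vector of $x^0$, with $s_i=1$ when $x_i^0=0$. Put $\mathcal Z=nrM[-1,1]^n$. Every $f\in\mathcal Z$ satisfies $\langle|f|\rangle\le1$.

We claim that there is $\eta\in(0,1)$ with the following property. For all large $n$, all $A\in\Omega_n$ and all such $x^0$, some $f\in\mathcal Z$ satisfies
$$\Big(\frac1{1-\eta}-\langle sf\rangle\Big)|x_i^0|+s_if_i<0\quad\text{for at least }\eta n\text{ indices }i.\tag{10}$$

Suppose not. Then there is a sequence of counterexamples with $n\to\infty$ and $\eta\to0$. Let $g^1,g^2$ be the right singular vectors of $A$ for $\sigma_n,\sigma_{n-1}$, scaled to length $\sqrt n$. By (T1), any fixed combination $t_1g^1+t_2g^2$ has the form $Mp$ with $p$ bounded. Its mean square is $t_1^2+t_2^2$. By (T2), the empirical distribution of the pairs $(g_i^1,g_i^2)$ therefore tends to the standard Gaussian law on $\mathbb R^2$.

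The empirical distributions of $(g^1_i,g^2_i,s_i,|x^0_i|)$ are tight. Pass to a subsequence on which they converge to the law of some $(Z_1,Z_2,\zeta,U)$, and on which $\sigma_n/\sigma_{n-1}\to\rho\in[K^{-2},1]$. By Fatou's lemma, $\mathbb EU\le1$.

Fix $\varphi$. Apply Proposition 3.2 to $p=u^1\cos\varphi+u^2\sin\varphi$, where $u^1,u^2$ are the corresponding unit left singular vectors. It provides $f\in\mathcal Z$ with
$$\big\|f-\sqrt{\pi/2}\,(g^1\cos\varphi+\rho g^2\sin\varphi)\big\|_2=o(\sqrt n).$$
Since $\langle f^2\rangle$ is bounded, $\langle sf\rangle\to a_\varphi$. So the empirical distribution of the left-hand side of (10) tends to the law of $(1-a_\varphi)U+\zeta F_\varphi$. For our counterexamples, its mass on the open set $(-\infty,0)$ is less than $\eta\to0$. Thus (8) holds for every $\varphi$, contrary to Lemma 5.1. The claim is proved.

Take $f$ as in (10), and put
$$t=\Big(\frac1{1-\eta}-\langle sf\rangle\Big)^{-1}\in(0,1/\eta],\qquad x^1=x^0+tf.$$
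Then $\|x^1-x^0\|_1\le n/\eta$, and $x_i^0x_i^1\le0$ for at least $\eta n$ indices.

Let $z=x^0+\tau f$ with $0\le\tau\le t$. By the definition of $t$,
$$\tau\le(1-\eta)(1+\tau\langle sf\rangle)=(1-\eta)\langle sz\rangle\le(1-\eta)\langle|z|\rangle.$$
It follows that $\|Az-b\|_\infty\le\tau nr\le(1-\eta)r\|z\|_1$ and that $\langle|z|\rangle\ge\max(\tau,1-\tau)\ge1/2$. With $\theta=1-\eta/2$, inequality (2) gives
$$\theta r\|z\|_1-\|Az-b\|_\infty\ge\eta rn/4\ge\eta\sigma/4.$$
So Lemma 4.2 applies with $\delta=\theta r$ and with $\eta/4$ in place of $\eta$. Together with (T1), it gives the bound on $N$. Lemma 2.1 gives the last assertion. ∎

The same bound applies to the Jansson–Rohn test on the regular interval matrix of radius $\theta\,\mathrm r(A)ee^T$. Theorems 4.3 and 5.2 together show that for $\Delta=ee^T$ the choice $b=Ae$ attains the best possible order of the exponent. Other choices can be much worse: if $b$ is a column of $A$, then $Mb$ already lies in $2^{n-1}$ orthants.

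**Question 5.3.** Does Theorem 5.2 extend to all $\alpha$-dense radius matrices?

## 6 Orthogonal matrices

The second class tested in [6] consists of the orthogonal factors of zero centered random matrices. Here the regularity radius is at least $1/n$, as opposed to order $n^{-3/2}$, and a fixed fraction of the coordinates can be cancelled at once. The proof uses a standard estimate of Kashin type [9].

**Theorem 6.1.** *Let $A=QR$ be a QR decomposition of a zero centered random matrix, and let $\alpha,\theta\in(0,1]$. There is $c>0$, depending only on $\alpha,\theta,\xi$, such that the following holds with high probability. For every $\alpha$-dense $\Delta$ and every $\delta\ge\theta\,\mathrm r(Q,\Delta)$, the solution set of $[Q-\delta\Delta,Q+\delta\Delta]x=Qe$ meets at least $\exp(cn)$ orthants. In particular, the orthant search for $Q$ with $b=Qe$ visits exponentially many orthants.*

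*Proof.* Let $A'$ and $Q'$ consist of the first $k=\lfloor\kappa n\rfloor$ columns of $A$ and $Q$, where $\kappa>0$ is a small constant.

For a fixed unit vector $y$, the coordinates of $A'y$ are independent, with variance one and bounded fourth moments. By the Paley–Zygmund and Chernoff inequalities, $\|A'y\|_1\ge2c_1n$ with probability at least $1-\exp(-c_2n)$.

By (F3), we may assume $\|A'\|_2\le C\sqrt n$, so the map $y\mapsto\|A'y\|_1$ is $Cn$-Lipschitz. The unit sphere of $\mathbb R^k$ has a $(c_1/C)$-net with at most $(1+2C/c_1)^k$ points. For small $\kappa$, a union bound shows that with high probability
$$\|A'y\|_1\ge c_1n\|y\|_2\ge c_3\sqrt n\|A'y\|_2\qquad\text{for all }y,$$
where $c_3=c_1/C$. Then $A'$ has rank $k$ and the same range as $Q'$. Hence $\|Q'y\|_1\ge c_3\sqrt n\|y\|_2$ for all $y$.

Put $\gamma=\theta\alpha/4$ and require also $\kappa\le(c_3\gamma)^2$. By (3), there is a vector $w$ with $Q'^Tw=-e$ and $\|w\|_\infty\le\gamma$. The point $x=e+Q^Tw$ has at least $k$ zero coordinates. We have $\|Q^Tw\|_1\le\gamma n$, and (2) gives $\delta\ge\theta/n$. Therefore
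$$|Qx-Qe|\le\gamma e<\theta(\alpha-\gamma)e\le\delta\Delta|x|.$$
So the solution set meets at least $2^k$ orthants. The last assertion follows from Lemma 2.1 and the case $\theta=1/2$. ∎

## 7 Conclusion

For zero centered random matrices and $\alpha$-dense radius matrices, the orthant search with $b=Ae$ visits $\exp(\Theta(\sqrt n))$ orthants. The least singular value determines the exponent up to constant factors. This proves the advantage over full enumeration suggested by the experiments in [6], and it also rules out polynomial running time on such input. For the all-ones radius matrix, no other right-hand side improves the order of the exponent. For the orthogonal factors of these matrices the search is exponential, so the similarity of the two classes seen for $n\le15$ does not persist. The third class tested in [6], the almost inverse nonnegative matrices, remains to be analyzed.

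## References

[1] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3:1–8, 1981.

[2] M. Dabagia and M. Fernandez V. The smallest singular value of inhomogenous random rectangular matrices. arXiv:2408.14389.

[3] D. L. Donoho and J. Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete Comput. Geom.*, 43:522–541, 2010.

[4] A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 9:543–560, 1988.

[5] V. Erokhin, V. Kakaev, A. Kadochnikov, and S. Sotnikov. Sufficient conditions for the joined set of solutions of the overdetermined interval system of linear algebraic equations membership to only one orthant. arXiv:2206.09773.

[6] D. Hartman and M. Hladík. Regularity radius: Properties, approximation and a not a priori exponential algorithm. arXiv:1806.09988, 2018.

[7] C. Jansson. Calculation of exact bounds for the solution set of linear interval systems. *Linear Algebra Appl.*, 251:321–340, 1997.

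[8] C. Jansson and J. Rohn. An algorithm for checking regularity of interval matrices. *SIAM J. Matrix Anal. Appl.*, 20:756–776, 1999.

[9] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41:334–351, 1977.

[10] L. V. Kolev. A method for determining the regularity radius of interval matrices. *Reliab. Comput.*, 16:1–26, 2011.

[11] J. Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific J. Math.*, 104:155–173, 1983.

[12] H. H. Nguyen and V. H. Vu. Normal vector of a random hyperplane. arXiv:1604.04897.

[13] W. Oettli and W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numer. Math.*, 6:405–409, 1964.

[14] S. Poljak and J. Rohn. Checking robust nonsingularity is NP-hard. *Math. Control Signals Systems*, 6:1–9, 1993.

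[15] M. Rudelson and R. Vershynin. The smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 62:1707–1739, 2009. arXiv:0802.3956.

[16] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18, no. 82, 2013.

[17] S. J. Szarek. Condition numbers of random matrices. *J. Complexity*, 7:131–149, 1991.

[18] T. Tao and V. Vu. Random matrices: The distribution of the smallest singular values. *Geom. Funct. Anal.*, 20:260–297, 2010. arXiv:0903.0614.
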